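# Refinement of Reproducing Kernels through One Projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu and Zhang showed that, for two kernels obtained by integrating a common total family of features against finite measures, the first reproducing kernel Hilbert space lies isometrically in the second exactly when the first measure is a restriction of the second. We give a short proof of this theorem under its original hypotheses. The inclusion is written as one identity for an orthogonal projection, and the density of the first measure is the projection of the constant function $1$. The only result taken from kernel theory is that a kernel determines its space. We also shorten the proof that every kernel on an infinite set has a nontrivial refinement, and extend its continuous version to arbitrary topological spaces.

**Keywords:** reproducing kernel Hilbert spaces, refinement kernels, orthogonal projections, translation invariant kernels, Hilbert-Schmidt kernels

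## 1. Introduction

Xu and Zhang (2009) studied how the hypothesis space of a kernel method can be enlarged without changing the norms of the functions already in it. Their central result, Theorem 8, answers this question for kernels defined by measures, and their criteria for translation invariant and Hilbert-Schmidt kernels are derived from it. The purpose of this paper is to give a simpler proof of that theorem. We do the same for the existence result announced in their abstract, which is their Theorem 11.

We begin by fixing terminology. A *kernel* on a nonempty set $X$ is a function $K:X\times X\to\mathbb{C}$ whose finite matrices $[K(x_j,x_k)]$ are all hermitian and positive semi-definite. The Moore-Aronszajn theorem (Aronszajn, 1950) states that there is exactly one Hilbert space $\mathcal{H}_K$ of functions on $X$ that contains every $K(\cdot,x)$ and satisfies

$$f(x)=(f,K(\cdot,x))_{\mathcal{H}_K},\quad f\in\mathcal{H}_K,\ x\in X. \tag{1}$$

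It is the *reproducing kernel Hilbert space* (RKHS) of $K$. By (1), the functions $K(\cdot,x)$ span a dense subspace, and

$$(K(\cdot,y),K(\cdot,x))_{\mathcal{H}_K}=K(x,y),\quad x,y\in X. \tag{2}$$

We write $\mathcal{H}_K\preceq\mathcal{H}_G$, and call $G$ a *refinement kernel* for $K$, when $\mathcal{H}_K$ is a subspace of $\mathcal{H}_G$ with the inherited inner product. Being complete, this subspace is closed. The refinement is *nontrivial* when the subspace is proper.

The only earlier proof of the general measure characterization that we know is the original one. Zhang et al. (2012) appeal to the theorem and its argument when treating operator-valued kernels. Zhang and Zhao (2011) consider inclusions that need not be isometric. For spaces of Cauchy transforms of measures on the circle, Bal et al. (2023) relate domination, absolute continuity and singularity of the measures to inclusions and intersections of the spaces.

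The ingredients of our proof have precedents. The kernel of a closed subspace was obtained by projection in Aronszajn (1950). A related identification of the extreme points of an operator interval with projections is developed by Tarcsay and Titkos (2018). Producing the density of a measure by Hilbert space methods goes back to von Neumann (1940). Our last step, which recognizes a projection of the constant $1$ as a characteristic function, appears in Remark 2.2 of Tarcsay (2014), in a proof of the Lebesgue decomposition. Our contribution is to reduce the whole refinement theorem to this step through the identity (5) below.

The characterization is proved in Section 2, where we also compare the two proofs. Section 3 deals with existence. In Section 4 we recover the two principal applications.

## 2. Characterization of Refinement Kernels

Let $\mu,\nu,\omega$ be finite positive measures on a measurable space $Y$ with $\mu\le\omega$ and $\nu\le\omega$. Xu and Zhang take Borel measures and $\omega=(\mu+\nu+|\mu-\nu|)/2$, which satisfies both inequalities. We denote the inner products of $L^2(\mu)$ and $L^2(\nu)$ by $(\cdot,\cdot)_\mu$ and $(\cdot,\cdot)_\nu$. A function in $L^2(\omega)$ belongs to both of these spaces, with no larger norm.

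Let $\phi:X\times Y\to\mathbb{C}$ be such that every $\phi(x,\cdot)$ belongs to $L^2(\omega)$ and

$$\overline{\operatorname{span}}\{\phi(x,\cdot):x\in X\}=L^2(\omega). \tag{3}$$

Consider the kernels

$$K_\mu(x,y):=(\phi(x,\cdot),\phi(y,\cdot))_\mu,\qquad K_\nu(x,y):=(\phi(x,\cdot),\phi(y,\cdot))_\nu, \tag{4}$$

and call their spaces $\mathcal{H}_\mu$ and $\mathcal{H}_\nu$. The notation $\mu\preceq\nu$ means that $\mu$ has a $\{0,1\}$-valued density with respect to $\nu$. In other words, $d\mu=\chi_E\,d\nu$, where $\chi_E$ is the characteristic function of a measurable set $E$.

**Theorem 1** (Xu and Zhang, 2009, Theorem 8) *Under assumption (3), the relations $\mathcal{H}_\mu\preceq\mathcal{H}_\nu$ and $\mu\preceq\nu$ are equivalent. When they hold, the refinement is nontrivial exactly when $\nu(Y)>\mu(Y)$.*

**Proof** Put $\psi_x:=\overline{\phi(x,\cdot)}$. By (3), the span of these functions is dense in $L^2(\omega)$. Since $\nu\le\omega$, it approximates every simple function in $L^2(\nu)$ too, and so is dense there. Moreover, $(\psi_y,\psi_x)_\nu=K_\nu(x,y)$. Comparing with (2), we see that $K_\nu(\cdot,x)\mapsto\psi_x$ extends to a unitary operator $U:\mathcal{H}_\nu\to L^2(\nu)$.

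Closed subspaces $\mathcal{M}$ of $\mathcal{H}_\nu$ therefore correspond bijectively to orthogonal projections $P$ on $L^2(\nu)$, the projection onto $\mathcal{M}$ being $Q=U^{-1}PU$. For $f\in\mathcal{M}$ we have $f(y)=(f,QK_\nu(\cdot,y))_{\mathcal{H}_\nu}$, so $\mathcal{M}$ is the RKHS of the kernel

$$(x,y)\mapsto(QK_\nu(\cdot,y),K_\nu(\cdot,x))_{\mathcal{H}_\nu}=(P\psi_y,\psi_x)_\nu .$$

Thus $\mathcal{M}=\mathcal{H}_\mu$ as Hilbert spaces if and only if this kernel equals $K_\mu(x,y)=(\psi_y,\psi_x)_\mu$. That equality is equivalent to

$$(Pu,v)_\nu=(u,v)_\mu,\quad u,v\in L^2(\omega), \tag{5}$$

because both sides of (5) are bounded sesquilinear forms on $L^2(\omega)$, in which the $\psi_x$ have dense span. Hence $\mathcal{H}_\mu\preceq\mathcal{H}_\nu$ if and only if some orthogonal projection $P$ satisfies (5).

If $d\mu=\chi_E\,d\nu$, then multiplication by $\chi_E$ is such a projection. The corresponding subspace $\mathcal{H}_\mu$ is proper exactly when $P\ne I$, that is, when $\nu(Y\setminus E)=\nu(Y)-\mu(Y)$ is positive.

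Conversely, let $P$ satisfy (5) and set $h:=P1$. For every measurable set $V$, two applications of (5) give

$$\int_V h\,d\nu=(P1,\chi_V)_\nu=\mu(V)=(P\chi_V,\chi_V)_\nu\le\nu(V).$$

So $d\mu=h\,d\nu$, and $0\le h\le1$ holds $\nu$-almost everywhere. Finally,

$$\int_Y h(1-h)\,d\nu=(P1,(I-P)1)_\nu=0 .$$

The integrand is nonnegative, so $h\in\{0,1\}$ holds $\nu$-almost everywhere. Thus $\mu\preceq\nu$. ■

We now compare this with the original proof, which has four parts.

1. The functions in both spaces are described by feature maps, using Lemmas 5 and 7 of Xu and Zhang (2009).
2. For necessity, every $f\in L^2(\mu)$ is matched with some $g\in L^2(\nu)$. The Radon-Nikodym derivatives $d\mu/d\omega$ and $d\nu/d\omega$ are used to prove absolute continuity. A third derivative $d\mu/d\nu$ is then introduced to compare the norms of $f$ and $g$.
3. For sufficiency, an operator between the two feature spaces is constructed, and its adjoint is computed and shown to be isometric. The conclusion comes from their Theorem 6, whose proof is referred to the arguments of Xu and Zhang (2007).
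4. Nontriviality is decided by examining the null space of that operator and applying Theorem 6 again.

Of these, only the identification of one space, $\mathcal{H}_\nu$, with an $L^2$ space is retained, and it is proved in our first paragraph. All three assertions are then read from (5). The Radon-Nikodym theorem and the separate proof of absolute continuity are unnecessary because the density is exhibited as $P1$. We also make no use of Aronszajn's theorems on sums and differences of kernels.

We remark that (3), which gives the passage to (5), cannot be weakened to density in $L^2(\mu)$ and in $L^2(\nu)$ separately. Let $X$ be one point, $Y=\{0,1\}$ and $\phi=1$, and let $\mu,\nu$ be the unit masses at $0$ and $1$. Both separate density conditions hold and $K_\mu=K_\nu$, but $\mu\preceq\nu$ fails. The theorem is quoted with the separate conditions in Section 4.1 of the preprint version of Zhang et al. (2012), and should be read there with (3).

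## 3. Existence of Nontrivial Refinements

As in Xu and Zhang (2009), we refine a kernel $K$ by adjoining one function $f\notin\mathcal{H}_K$. The construction can be checked directly. Extend the inner product of $\mathcal{H}_K$ to $\mathcal{H}_K+\mathbb{C}f$ by declaring $f$ a unit vector orthogonal to $\mathcal{H}_K$. In the resulting Hilbert space,

$$\bigl(g+cf,\ K(\cdot,y)+\overline{f(y)}f\bigr)=g(y)+cf(y),\quad g\in\mathcal{H}_K,\ c\in\mathbb{C},\ y\in X.$$

This space is therefore the RKHS of

$$G(x,y):=K(x,y)+f(x)\overline{f(y)}, \tag{6}$$

and $G$ is a nontrivial refinement kernel for $K$. The original argument obtains $f$ by contradiction, playing two test functions against each other. It can instead be written down.

**Theorem 2** (Xu and Zhang, 2009, Theorem 11) *Every kernel $K$ on an infinite set $X$ admits a nontrivial refinement.*

**Proof** Choose distinct points $x_1,x_2,\ldots$ and any function $f$ on $X$ with

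$$f(x_n)=n\left(1+\sqrt{K(x_n,x_n)}\right),\quad n\in\mathbb{N}. \tag{7}$$

By (1) and (2), each $g\in\mathcal{H}_K$ obeys $|g(x)|\le\|g\|_{\mathcal{H}_K}\sqrt{K(x,x)}$. Hence $f\notin\mathcal{H}_K$, and (6) applies. ■

Theorem 13 of Xu and Zhang (2009) is the analogue for continuous kernels on an infinite metric space, and is proved there with the Tietze extension theorem. The next result needs neither a metric nor an extension theorem. We write $C(X)$ for the space of all continuous complex functions on $X$.

**Theorem 3** *Let $X$ be a topological space. Every continuous kernel on $X$ admits a nontrivial continuous refinement if and only if $C(X)$ is infinite dimensional.*

**Proof** Let $K$ be a continuous kernel. The function $\rho(x,y):=\|K(\cdot,x)-K(\cdot,y)\|_{\mathcal{H}_K}$ is continuous by (2), and (1) gives

$$|g(x)-g(y)|\le\|g\|_{\mathcal{H}_K}\,\rho(x,y),\quad g\in\mathcal{H}_K. \tag{8}$$

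So the RKHS of any continuous kernel is contained in $C(X)$. Together with (6), this shows that $K$ has a nontrivial continuous refinement exactly when $\mathcal{H}_K\ne C(X)$. If $C(X)$ has a finite basis $e_1,\ldots,e_n$, then it is the RKHS of the continuous kernel $\sum_j e_j(x)\overline{e_j(y)}$, which thus has no such refinement.

It remains to show that $\mathcal{H}_K=C(X)$ forces finite dimension. Fix $y\in X$ and apply (8) to the continuous function $g:=\sqrt{\rho(\cdot,y)}$. We find that $\|g\|_{\mathcal{H}_K}^2\rho(x,y)\ge1$ whenever $\rho(x,y)>0$. Consequently,

$$A_y:=\{x:\rho(x,y)=0\}=\{x:\|g\|_{\mathcal{H}_K}^2\rho(x,y)<1\}$$

is open. The distinct sets $A_y$ partition $X$. By their openness and (8), $\mathcal{H}_K=C(X)$ consists of exactly the functions that are constant on each of them. If there were infinitely many, we could choose the points $x_n$ in different sets and obtain a member of $\mathcal{H}_K$ satisfying (7), which is impossible. So there are finitely many, and $C(X)$ is finite dimensional. ■

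Theorem 3 covers every infinite metric space $(X,d)$, since for any distinct points $x_1,\ldots,x_n$ the $n$ functions $\prod_{k\ne j}d(\cdot,x_k)$ are linearly independent. A related theorem of Steinwart (2020), which does not assume that the kernel is continuous, states that no RKHS contains $C(X)$ when $X$ is an uncountable compact metric space.

## 4. Refinement of Translation Invariant and Hilbert-Schmidt Kernels

We finish by recovering Theorems 16 and 29 of Xu and Zhang (2009). The reductions to Theorem 1 are theirs, up to a choice of weights. For a finite positive Borel measure $\mu$ on $\mathbb{R}^d$, let

$$T_\mu(x,y):=\int_{\mathbb{R}^d}e^{i(x-y)\cdot\xi}\,d\mu(\xi),\quad x,y\in\mathbb{R}^d.$$

**Corollary 4** *The kernel $T_\nu$ refines $T_\mu$ if and only if $\mu\preceq\nu$. The refinement is nontrivial exactly when $\nu(\mathbb{R}^d)>\mu(\mathbb{R}^d)$.*

**Proof** Take $\phi(x,\xi):=e^{ix\cdot\xi}$ and $\omega:=\mu+\nu$. If $u\in L^2(\omega)$ is orthogonal to every $\phi(x,\cdot)$, then the finite complex measure $u\,d\omega$ has zero Fourier transform. Such a measure is zero, so $u=0$. Thus (3) holds and Theorem 1 applies. ■

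Next let $a,b$ be nonnegative sequences and put $c_n:=\max\{a_n,b_n\}$. Let $\phi_n$, $n\in\mathbb{N}$, be functions on $X$. Assume that the sequences $(\phi_n(x))_n$, $x\in X$, lie in the weighted space $\ell^2_c$, with squared norm $\sum_n c_n|u_n|^2$, and have dense span in it. Put $K_a(x,y):=\sum_n a_n\phi_n(x)\overline{\phi_n(y)}$, and define $K_b$ in the same way.

**Corollary 5** *The kernel $K_b$ refines $K_a$ if and only if $a_n\in\{0,b_n\}$ for every $n$. The refinement is nontrivial exactly when $a\ne b$.*

**Proof** On $Y:=\{n:c_n>0\}$, let $\omega$, $\mu$ and $\nu$ give the point $n$ the masses $2^{-n}$, $2^{-n}a_n/c_n$ and $2^{-n}b_n/c_n$, respectively. Set $\phi(x,n):=(2^nc_n)^{1/2}\phi_n(x)$. Multiplication by $(2^nc_n)^{1/2}$ is unitary from $\ell^2_c$ onto $L^2(\omega)$, so (3) holds. The kernels in (4) are $K_a$ and $K_b$, and Theorem 1 gives both assertions. ■
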